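# The size of natural formulations of the k edge-disjoint hop-constrained paths problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $s$ and $t$ be two nodes of the complete graph on $n$ nodes. Consider the subgraphs in which $s$ and $t$ are joined by $k$ edge-disjoint paths with at most $L$ edges each, where $2\le k\le n/2$. We ask how many linear inequalities in the 0–1 edge variables are needed to describe exactly these subgraphs. For $L=3$, Bendali et al. (2010) describe their convex hull with about $3^{n-2}$ inequalities. We show that an integer programming formulation can do with half as many and, asymptotically, with no fewer. For $L=4$ we show that the minimum number is $2^{\Theta(kn)}$. The lower bound $2^{\Omega(kn)}$ holds for every fixed $L\ge4$, whatever the coefficients. Thus three is the largest hop limit for which $2^{O(n)}$ inequalities suffice uniformly in $k$.

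## 1. Introduction

Let $G=(V,E)$ be the complete graph on $n$ nodes, let $s,t\in V$, and let $k\ge2$ and $L\ge3$ be integers. An *$L$-$st$-path* is a path from $s$ to $t$ with at most $L$ edges. A set $F\subseteq E$ is a *solution* if it contains $k$ edge-disjoint $L$-$st$-paths, and is *infeasible* otherwise. The *$k$ edge-disjoint $L$-hop-constrained paths problem* (kHPP) asks for a cheapest solution under real edge costs. We write $x^F$ for the incidence vector of $F$, and kHPP$(G)$ for the convex hull of the incidence vectors of the solutions.

A *natural formulation* is a system of linear inequalities in the variables $x(e)$, $e\in E$, whose 0–1 solutions are exactly the incidence vectors of the solutions. The coefficients are arbitrary real numbers. Let $\rho(n,k,L)$ be the least number of inequalities in such a system. The constraints $x\in\{0,1\}^E$ are not counted.

Bendali, Diarrassouba, Mahjoub and Mailfert [1] proved that for $L=3$ the trivial, $st$-cut and 3-path-cut inequalities describe kHPP$(G)$. For $k\le n/2$ their description has $(1-o(1))3^{n-2}$ inequalities. They also noted that for $L\ge4$ these classes do not even give an integer programming formulation. We determine how far their formulation can be shortened, and what it costs to extend it by one hop. For $2\le k\le n/2$ we prove that

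$$\rho(n,k,3)=\left(\tfrac12+o(1)\right)3^{n-2},$$

$$2^{kn/256-1}\le\rho(n,k,4)\le 2^{70kn}\qquad(n\ge64).$$

In the same range of $k$, we show that $\rho(n,k,L)\ge2^{kn/(64L)-1}$ for all $L\ge4$ and $n\ge16L$. For $L=5$ this exponent has the right order when $n\ge k^{11}$.

Two consequences follow for each fixed $L\ge4$. First, when $k$ is proportional to $n$, a natural formulation needs $2^{\Theta(n^2)}$ inequalities. Up to the constant in the exponent, this is as many as any subset of $\{0,1\}^E$ can need. Second, a formulation whose inequalities are indexed by node partitions must use $2^{\Omega(k)}$ classes.

The problem arises in the design of networks that must survive link failures without long detours. When there are several demands, a natural formulation is imposed for each of them on the same design variables. The edges bought for one demand are then present for the others. This is why a formulation has to accept all solutions, and not only the minimal ones.

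The $L$-path-cut inequalities are due to Dahl [2]. Huygens et al. [3] described the polytope for $k=2$ and $L\le3$, and Dahl et al. [4] did so for $L=2$. Huygens and Mahjoub [5] obtained a natural formulation for $k=2$ and $L=4$ by adding a further class of inequalities. Botton et al. [6] treat all $k$ and $L$ with additional flow variables. Maximizing the number of edge-disjoint $L$-$st$-paths is NP-hard for $L\ge5$ [7] and for $L=4$ [8]. Hardness alone does not bound $\rho$, as the edge formulation of the stable set problem shows.

The least number of inequalities defining a set of 0–1 points was studied by Jeroslow [9] and by Chvátal and Hammer [10]. Kaibel and Weltge [11] studied the closely related relaxation complexity. Their work is the closest to ours: using *hiding sets*, they prove bounds of the form $2^{\Omega(n)}$ for Hamiltonian cycles, connected subgraphs and other families. Our lower bounds use this principle. We know of no earlier bound on the size of arbitrary natural formulations of the kHPP.

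Section 2 collects the tools, and Section 3 treats $L=3$. Section 4 gives the lower bound for $L\ge4$, and Section 5 gives the upper bounds. Section 6 contains some final remarks.

## 2. Notations and preliminary results

### 2.1. Notations

We identify a subgraph of $G$ with its edge set, and we put $N=V\setminus\{s,t\}$. For $F\subseteq E$, we let $x(F)=\sum_{e\in F}x(e)$ and denote by $V(F)$ the set of endnodes of the edges of $F$. Paths are written as sequences of nodes. A path or walk *avoids* an edge set if it uses none of its edges. Logarithms are to base 2.

### 2.2. The polytope for L = 3

A *labeling* is a map $\pi:N\to\{1,2,3\}$, extended by $\pi(s)=0$ and $\pi(t)=4$. Let

$$T(\pi)=\{uv\in E:\ |\pi(u)-\pi(v)|\ge2\}.$$

Every 3-$st$-path meets $T(\pi)$, so the inequality

$$x(T(\pi))\ge k \tag{2.1}$$

is valid when $L=3$. The labelings that do not use the label 2 give the $st$-cut inequalities. Those that use all three labels give the 3-path-cut inequalities whose first and last classes are $\{s\}$ and $\{t\}$. Hence Theorem 4.3 and Corollary 4.1 of [1] yield the following.

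**Theorem 2.1 ([1]).** *If $L=3$, $k\ge2$ and $n\ge k+2$, then* kHPP$(G)$ *is the set of vectors $x\in[0,1]^E$ that satisfy (2.1) for every labeling $\pi$.*

### 2.3. Bounds on the size of a formulation

The next two lemmas are standard. The first is the hiding set bound of [11].

**Lemma 2.1.** *Let $\mathcal H$ be a family of infeasible sets such that $\frac12(x^H+x^{H'})\in$* kHPP$(G)$ *for all distinct $H,H'\in\mathcal H$. Then $\rho(n,k,L)\ge|\mathcal H|$.*

**Proof.** Each $x^H$ violates some inequality of a given natural formulation. An inequality violated by both $x^H$ and $x^{H'}$ is violated by their midpoint. This is impossible, since the inequality is valid for kHPP$(G)$. □

**Lemma 2.2.** *The number $\rho(n,k,L)$ is at most the number of inclusionwise maximal infeasible sets.*

**Proof.** A set is a solution if and only if it is contained in no maximal infeasible set. So the inequalities $x(E\setminus H)\ge1$, with $H$ maximal infeasible, form a natural formulation. □

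## 3. Formulations for L = 3

We first show that inequalities (2.1) can be aggregated in pairs.

**Lemma 3.1.** *Let $\pi'$ be obtained from $\pi$ by changing the label of one node from 1 or 3 to 2. Then a single inequality has the same 0–1 solutions as the two inequalities (2.1) for $\pi$ and $\pi'$.*

**Proof.** Let $w$ be the relabeled node. The set $T(\pi')\setminus T(\pi)$ consists of one edge $e$, namely $sw$ or $wt$. Put $C=T(\pi)\cap T(\pi')$, $D=T(\pi)\setminus T(\pi')$ and $d=|D|$. A 0–1 vector satisfies both inequalities exactly in the following two cases:

- $x(C)\ge k$;
- $x(C)=k-1$, $x(e)=1$ and $x(D)\ge1$.

Since $x(D)\le d$, these are also exactly the cases in which

$$(d+1)\,x(C)+d\,x(e)+x(D)\ge(d+1)k. \qquad\square$$

Call a labeling $\pi$ *regular* if each of the labels 1 and 3 occurs at least three times, and together they occur at least $k+5$ times. For such a labeling, choose a set $U_\pi$ of $k-1$ nodes labeled 1 or 3, leaving at least three nodes of each of these labels outside $U_\pi$. Define

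$$H_\pi=(E\setminus T(\pi))\cup\{su,\ ut:\ u\in U_\pi\}.$$

As $|H_\pi\cap T(\pi)|=k-1$, the set $H_\pi$ is infeasible. For any labeling $\sigma$, let

$$\varepsilon_\pi(\sigma)=|H_\pi\cap T(\sigma)|-(k-1).$$

**Lemma 3.2.** *Let $\pi$ be regular. Then $\varepsilon_\pi(\sigma)\ge0$ for every $\sigma$. If $\varepsilon_\pi(\sigma)\le1$, then $\sigma$ is obtained from $\pi$ by changing exactly $\varepsilon_\pi(\sigma)$ labels to 2.*

**Proof.** Each node of $U_\pi$ has at least one of its edges to $s$ and $t$ in $T(\sigma)$. After subtracting these $k-1$ edges, we find that $\varepsilon_\pi(\sigma)$ is the sum of the numbers of

1. nodes $u\in U_\pi$ with $\sigma(u)=2$;
2. nodes $u\in N\setminus U_\pi$ with $\pi(u)\in\{1,3\}$ and $\sigma(u)\ne\pi(u)$;
3. pairs of nodes of $N$ whose labels are $\{1,3\}$ under $\sigma$ but not under $\pi$.

Suppose that this sum is at most 1. By item 2, at least two nodes have label 1 under both labelings, and at least two have label 3 under both. A node $w$ with $\sigma(w)\in\{1,3\}$ and $\pi(w)\ne\sigma(w)$ would therefore belong to two pairs of item 3. Hence $\sigma$ differs from $\pi$ only at nodes where $\sigma$ equals 2. Each such node is counted once in item 1 or 2, and nothing else is counted. □

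**Theorem 3.1.** *Uniformly for $2\le k\le n/2$, as $n\to\infty$,*

$$\left(\tfrac12-o(1)\right)3^{n-2}\le\rho(n,k,3)\le\frac{3^{n-2}+1}{2}.$$

**Proof.** The grid $\{1,2,3\}^N$ has a Hamiltonian path, and consecutive labelings on it are related as in Lemma 3.1. So all labelings but one can be grouped into such pairs. Theorem 2.1 then gives the upper bound.

In a uniformly random labeling, the number of nodes labeled 1 or 3 is binomial with mean $2(n-2)/3$. Since $k\le n/2$, all but $o(3^{n-2})$ labelings are regular. Divide the regular labelings according to the parity of the number of labels 2, and keep the larger class.

Let $\pi\ne\pi'$ belong to this class. Suppose that $\varepsilon_\pi(\sigma)+\varepsilon_{\pi'}(\sigma)\le1$ for some $\sigma$. One of the two terms vanishes, say the first, and so $\sigma=\pi$ by Lemma 3.2. The same lemma shows that $\pi$ has exactly one more label 2 than $\pi'$, a contradiction.

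Consequently, the midpoint of $x^{H_\pi}$ and $x^{H_{\pi'}}$ satisfies all inequalities (2.1). By Theorem 2.1 it lies in kHPP$(G)$, and Lemma 2.1 applies. □

## 4. A lower bound for L ≥ 4

### 4.1. Graph construction

We build a graph with $q$ pairs of *ports* $a_j,a'_j$, in which a full set of paths must make exactly one connection between the two ports of a pair. As in hardness proofs for bounded paths [7, 8], we exploit edges that can occupy two different positions on a path.

For $q\ge1$, the graph $\Gamma_q$ has the nodes $s,t,g,g'$, the nodes $a_j,b_j,c_j,a'_j,b'_j,c'_j$ for $1\le j\le q$, and the nodes $d_l,d'_l$ for $1\le l\le q-1$. Its edges are the following.

- The node $s$ is joined to all $a_j,b_j,c_j,d_l$.
- The node $t$ is joined to all $a'_j,b'_j,c'_j,d'_l$.
- For each $j$ there are the six edges $c_ja_j,\ c_jb_j,\ c'_ja'_j,\ c'_jb'_j,\ a_jb'_j,\ b_ja'_j$.
- The node $g$ is joined to all $d_l$ and all $b'_j$.
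- The node $g'$ is joined to all $d'_l$ and all $b_j$.

The graph has $8q+2$ nodes, and both $s$ and $t$ have degree $4q-1$. Exchanging $s$ with $t$ and primed with unprimed nodes is an automorphism.

Let $W$ be a set of further nodes, called *centers*. Let $X$ be any set of edges of the form $wa_j$ or $wa'_j$, with $w\in W$.

**Lemma 4.1.** *The graph $\Gamma_q\cup X$ contains $4q-1$ edge-disjoint 4-$st$-paths if and only if $wa_j,wa'_j\in X$ for some center $w$ and some index $j$.*

**Proof.** Inspecting neighborhoods gives all the possibilities for four kinds of 4-$st$-paths.

| First or last edge | Possible paths |
|---|---|
| $sc_j$ | $(s,c_j,a_j,b'_j,t)$ or $(s,c_j,b_j,a'_j,t)$ |
| $c'_jt$ | $(s,b_j,a'_j,c'_j,t)$ or $(s,a_j,b'_j,c'_j,t)$ |
| $sd_l$ | $(s,d_l,g,b'_i,t)$ for some $i$ |
| $d'_lt$ | $(s,b_i,g',d'_l,t)$ for some $i$ |

Suppose that there are $4q-1$ edge-disjoint 4-$st$-paths. They use every edge at $s$ and every edge at $t$. The four rows of the table account for $4q-2$ distinct paths. Let $P$ be the remaining one.

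For each $j$, the paths through $sc_j$ and $c'_jt$ cannot share $a_jb'_j$ or $b_ja'_j$. So there are only two cases.

- Both are the first option in their row. Then they use $sb_j$ and $b'_jt$, and we call $j$ *active*.
- Both are the second option. Then they use $sa_j$ and $a'_jt$, and we call $j$ *inactive*.

The $q-1$ paths of the last row use the edges $sb_i$ for all indices $i$ except one, say $j$. Hence every $i\ne j$ is inactive.

If $j$ is inactive too, then $P$ begins with $sb_j$. The edges $b_jc_j$ and $b_ja'_j$ are already used, so $P$ continues to $g'$. It must then end with some edge $d'_lt$, but all these edges are used. Therefore $j$ is active, and $P$ begins with $sa_j$.

The paths of the third row cannot use $b'_jt$, so they use all $b'_it$ with $i\ne j$. The only edge left at $t$ is $a'_jt$. The nodes $a_j$ and $a'_j$ are not adjacent and have no common neighbor in $\Gamma_q$. Thus $P=(s,a_j,w,a'_j,t)$ for a center $w$.

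Conversely, suppose that $wa_j,wa'_j\in X$. Make $j$ active and all other indices inactive. Route the paths of the last two rows through the nodes $b'_i$ and $b_i$ with $i\ne j$, and add $(s,a_j,w,a'_j,t)$. These $4q-1$ paths are edge-disjoint. □

### 4.2. The bound

**Theorem 4.1.** *Let $L\ge4$ and $k<n$. For every integer $q$ with $1\le q\le(k+1)/4$,*

$$\log\rho(n,k,L)\ge q\,\bigl(n-k-3-4(L-3)q\bigr)-1. \tag{4.1}$$

*Moreover, if $n\ge16L$ and $2\le k\le n/2$, then $\log\rho(n,k,L)\ge kn/(64L)-1$.*

**Proof.** Put $m=n-k-3-4(L-3)q$. We may assume that $m\ge1$.

In $\Gamma_q$, replace each edge at $s$ by a path with $L-3$ edges. This lengthens every $st$-path by exactly $L-4$. Then add $k-(4q-1)$ new nodes, each joined only to $s$ and $t$. The resulting graph $\Gamma$ has

$$k+3+4q+(L-4)(4q-1)\le n-m$$

nodes. We can therefore embed it in $G$ together with a set $W$ of $m$ centers.

Call $\{wa_j,wa'_j\}$ a *couple*. There are $qm$ couples, and they are pairwise disjoint. By Lemma 4.1, the set $\Gamma\cup X$ is a solution if and only if $X$ contains both edges of some couple.

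Let $\mathcal H$ consist of the sets $\Gamma\cup X$ in which $X$ contains exactly one edge of each couple, and an even number of edges of the form $wa_j$. These $2^{qm-1}$ sets are infeasible.

Two distinct members $H,H'$ make different choices in at least two couples, say $\alpha$ and $\beta$. Define

$$F=(H\cup\alpha)\setminus\beta,\qquad F'=(H'\cup\beta)\setminus\alpha.$$

Both are solutions, and $x^F+x^{F'}=x^H+x^{H'}$. Lemma 2.1 gives (4.1).

Now let $n\ge16L$ and $3\le k\le n/2$. Take $q=\min\{\lfloor(k+1)/4\rfloor,\lfloor n/(16L)\rfloor\}$. Then $m\ge n/4$ and

$$q\ge\min\{k/6,\ n/(32L)\}\ge k/(16L),$$

which proves the second assertion for $k\ge3$.

For $k=2$, let $\Gamma$ consist of the three edges $st$, $sa_1$ and $a'_1t$, and take the other $n-4$ nodes as centers. The same argument with couples gives $\log\rho(n,2,L)\ge n-5$, which suffices. □

By Lemma 2.2, we always have $\rho(n,k,L)\le2^{|E|}$. This gives our first corollary.

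**Corollary 4.1.** *Fix $L\ge4$ and $\delta>0$. If $\delta n\le k\le n/2$, then $\rho(n,k,L)=2^{\Theta(n^2)}$.*

The $st$-cut and $L$-path-cut inequalities are indexed by partitions of $V$ into 2 and $L+2$ classes, whatever the value of $k$. For $L\ge4$, no family with this property can give a formulation for all $k$.

**Corollary 4.2.** *Fix $k\ge3$, $L\ge4$ and $p$. Suppose that for all large $n$ there is a natural formulation consisting of at most $2^{o(n)}$ inequalities for each ordered partition of $V$ into $p$ possibly empty classes. Then $p\ge2^{\lfloor(k+1)/4\rfloor}$.*

**Proof.** The formulation has at most $p^n2^{o(n)}$ inequalities. Apply (4.1) with $q=\lfloor(k+1)/4\rfloor$ and let $n$ tend to infinity. □

## 5. Upper bounds

Throughout this section $2\le k<n$, so $E$ is a solution. Let $H$ be a maximal infeasible set. By Lemma 2.2, it is enough to encode $H$ with few bits.

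A *packing* is the union of $k-1$ edge-disjoint $L$-$st$-paths of $H$. We use two facts.

- **(P1)** No $st$-walk of length at most $L$ in $H$ avoids a packing.
- **(P2)** If $e\notin H$, then $H\cup\{e\}$ has an $L$-$st$-path through $e$ that avoids some packing.

The first holds because $H$ is infeasible, and the second because $H$ is maximal. In particular, a packing exists.

### 5.1. Maximal infeasible sets for L = 4

Let $L=4$. Fix a packing $S_0$, and put $Z=V(S_0)$ and $R=V\setminus Z$. Then $|Z|\le3k$. Let $A$ and $A'$ be the sets of nodes of $R$ joined in $H$ to $s$ and to $t$, respectively. By (P1) applied to $S_0$, these sets are disjoint and no edge of $H$ joins them.

Call $v\in R$ *$t$-open* if $H$ has a path $Q_v$ from $v$ to $t$ that has length at most 2, does not pass through $s$, and avoids some packing $S_v$. Fix such $Q_v$ and $S_v$, and let

$$A_v=\{a\in A:\ av\in H\}.$$

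Define the *$s$-open* nodes and their sets $A'_v\subseteq A'$ symmetrically.

**Lemma 5.1.** *The set $H$ is determined by $Z$, the edges of $H$ meeting $Z$, the sets of $t$-open and $s$-open nodes, and the sets $A_v$ and $A'_v$ of these nodes.*

**Proof.** The data determine $A$ and $A'$. They also show which of the following pairs are edges of $H$: a node of $A$ with a $t$-open node, and a node of $A'$ with an $s$-open node. We claim that every other pair $u,v$ of nodes of $R$ is an edge of $H$.

Suppose that $uv\notin H$. Take the path given by (P2), with $u$ preceding $v$. If $uv$ is its second edge, then $u\in A$ and $v$ is $t$-open. Otherwise $uv$ is the third of four edges, so that $v\in A'$ and $u$ is $s$-open. □

**Lemma 5.2.** *Let $v$ be $t$-open and let $a\in A_v$. Every packing avoided by $Q_v$ contains the edge $sa$. In particular, $|A_v|\le k-1$.*

**Proof.** Let $S$ be such a packing, and suppose that $sa\notin S$. By (P1), the walk $(s,a,v)$ followed by $Q_v$ meets $S$. So $av$ lies on a path $P$ of $S$.

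The node $a$ is not the second node of $P$, and it is not joined to $t$. Hence $P=(s,b,a,y,t)$ with $v\in\{b,y\}$. Since no edge joins $A$ to $A'$, we have $v=b$.

Replace $P$ by two paths: $(s,a,y,t)$, and $(s,v)$ followed by $Q_v$. This yields $k$ edge-disjoint 4-$st$-paths in $H$, a contradiction. □

Listing each $A_v$ separately could cost about $k\log(n/k)$ bits. The next lemma removes the logarithm by showing that all these sets are concentrated on a common small set.

**Lemma 5.3.** *For every integer $\beta\ge1$ there is a set $M\subseteq A$ with $|M|\le432k^3/\beta^2$ such that $|A_v\setminus M|<\beta$ for every $t$-open node $v$.*

**Proof.** Start with $M=\emptyset$. As long as some $A_v$ has at least $\beta$ nodes outside $M$, add $\beta$ of them to $M$. This produces disjoint sets $D_1,\dots,D_m$ of size $\beta$, with $D_i\subseteq A_{v_i}$. The nodes $v_i$ need not be distinct. We may assume that $m\ge1$.

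Let $Y_i=S_{v_i}\cup Q_{v_i}$. Then $|Y_i|\le4k$ and $|V(Y_i)|\le4k$.

For $a\in D_i$, Lemma 5.2 gives a path $P_a$ of $S_{v_i}$ that begins with $sa$. By (P1), it contains an edge of $S_0$. Its first two edges meet $R$, so the first edge of $S_0$ on $P_a$ is in position 3 or 4. Call this edge, together with its direction and position, the *gate* of $a$.

There are at most $8k$ gates in position 3. There are at most $k$ gates in position 4, since these end at $t$. Distinct nodes of the same $D_i$ have distinct gates, because their paths are edge-disjoint.

Put two nodes of $M$ in the same *class* if they have the same gate and the same successor on their paths. Let $\lambda(a)$ be the size of the class of $a$, and let $\mu(a)$ be the number of classes with the gate of $a$. In the following sum, each gate that occurs contributes exactly 1, so

$$\sum_{a\in M}\frac1{\lambda(a)\mu(a)}\le9k. \tag{5.1}$$

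Fix $i$ and $a\in D_i$, and let $u$ be the successor of $a$ on $P_a$. Let $b\ne a$ be in the class of $a$. If $b\notin V(Y_i)$, replace the initial part $(s,a,u)$ of $P_a$ by $(s,b,u)$. This gives a packing that is avoided by $Q_{v_i}$ and does not contain $sa$, contrary to Lemma 5.2. So the whole class of $a$ lies in $V(Y_i)$. The classes of the nodes of $D_i$ are disjoint, and hence

$$\sum_{a\in D_i}\lambda(a)\le4k. \tag{5.2}$$

Next, consider a different class with the gate of $a$, and choose a node $b$ in it. A gate in position 3 determines the successor, so this gate is in position 4. Thus $P_a=(s,a,u,y,t)$ and $P_b=(s,b,u',y,t)$, with $u'\ne u$.

If $b\notin V(Y_i)$ and $u'y\notin Y_i$, then replacing $P_a$ by $P_b$ again contradicts Lemma 5.2. So each class with the gate of some node of $D_i$ either contains a node of $V(Y_i)$ or has its edge $u'y$ in $Y_i$. The classes are disjoint, and the ordered pair $(u',y)$ determines the class. Therefore

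$$\sum_{a\in D_i}\mu(a)\le|V(Y_i)|+2|Y_i|\le12k. \tag{5.3}$$

Sum (5.2) and (5.3) over $i$. With (5.1), Hölder's inequality gives

$$(m\beta)^3\le\Bigl(\sum_{a\in M}\lambda(a)\Bigr)\Bigl(\sum_{a\in M}\mu(a)\Bigr)\Bigl(\sum_{a\in M}\frac1{\lambda(a)\mu(a)}\Bigr)\le4km\cdot12km\cdot9k.$$

It follows that $|M|=m\beta\le432k^3/\beta^2$. □

### 5.2. The size for L = 4

**Theorem 5.1.** *If $2\le k<n$, then $\rho(n,k,4)\le2^{70kn}$. Consequently, for $n\ge64$ and $2\le k\le n/2$,*

$$\frac{kn}{256}-1\le\log\rho(n,k,4)\le70kn.$$

**Proof.** Let $J=\lceil\log k\rceil$ and $M_0=\emptyset$. For $1\le j\le J$, apply Lemma 5.3 with $\beta=\lceil k/2^j\rceil$. We obtain sets $M_j$ such that, for every $t$-open $v$,

$$|M_j|\le432\cdot4^jk,\qquad |A_v\setminus M_j|<k/2^j.$$

These bounds also hold for $j=0$, by Lemma 5.2. Moreover $A_v\subseteq M_J$.

So $A_v$ is the union of the sets $(A_v\cap M_j)\setminus M_{j-1}$, $1\le j\le J$. The $j$th of them is a subset of $M_j$ with at most $2^{1-j}k$ elements.

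For real $0<d\le r$, a set of at most $r$ elements has at most $(\mathrm e r/d)^d$ subsets of size at most $d$. Once the sets $M_j$ are given, the logarithm of the number of possibilities for $A_v$ is therefore at most

$$k\sum_{j\ge1}2^{1-j}\bigl(\log(216\,\mathrm e)+3j\bigr)=k\bigl(2\log(216\,\mathrm e)+12\bigr)<31k.$$

We now encode the data of Lemma 5.1.

- The set $Z$ and the edges meeting it take at most $n+3kn$ bits.
- The set of $t$-open nodes, the sets $M_j$ and the sets $A_v$ take at most $n+kn+31kn$ bits.
- The $s$-open side takes the same number, by symmetry.

The total is at most $67kn+3n\le70kn$. Lemma 2.2 gives the upper bound, and Theorem 4.1 gives the lower bound. □

### 5.3. Longer paths

For larger $L$ we use a representative family of packings, built by the search tree method of Monien [12].

**Theorem 5.2.** *Fix $L\ge4$ and let $h=\lfloor L/2\rfloor$. For $2\le k<n$,*

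$$\log\rho(n,k,L)=O\bigl(k^{h-1}n+k^{2L+1}+k^{L+1}\log n\bigr).$$

*In particular, $\rho(n,k,5)=2^{\Theta(kn)}$ when $k\ge2$ and $n\ge k^{11}$.*

**Proof.** *A representative family.* Build a tree of edge sets with root $\emptyset$. At a set $X$, choose a packing $S_X$ disjoint from $X$, if there is one. If moreover $|X|<L$, give $X$ the children $X\cup\{e\}$ for $e\in S_X$. The chosen packings form a family $\mathcal S$ of size $O(k^L)$.

Suppose that a set $Y$ of at most $L$ edges is disjoint from some packing. Starting at the root, move from $X$ to $X\cup\{e\}$ whenever there is an edge $e\in S_X\cap Y$. We stop at a member of $\mathcal S$ disjoint from $Y$.

*Recovering $H$.* For $S\in\mathcal S$, let $\alpha_S(v)$ and $\gamma_S(v)$ be the distances from $v$ to $s$ and to $t$ in $H\setminus S$, truncated at $h+1$. Call a pair $uv$ *$S$-compatible* if

1. $|\alpha_S(u)-\alpha_S(v)|\le1$ and $|\gamma_S(u)-\gamma_S(v)|\le1$;
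2. for both orderings of the pair, $\alpha_S(u)\le h$ and $\gamma_S(v)\le h$ imply $\alpha_S(u)+\gamma_S(v)\ge L$.

By (P1), every edge of $H\setminus S$ is $S$-compatible.

No $L$-$st$-path $(v_0,\dots,v_\ell)$ of $G$ consists of $S$-compatible pairs. Indeed, condition 1 would give $\alpha_S(v_i)\le i$ and $\gamma_S(v_i)\le\ell-i$. Since $\ell\le2h+1$, condition 2 would then fail for $v_iv_{i+1}$ with $i=\min\{h,\ell-1\}$.

If $e\notin H$, the path given by (P2) avoids some $S\in\mathcal S$. Its other edges are $S$-compatible, so $e$ is not. Thus a pair belongs to $H$ if and only if, for every $S\in\mathcal S$, it lies in $S$ or is $S$-compatible. It suffices to encode $\mathcal S$ and all the values $\alpha_S(v)$ and $\gamma_S(v)$.

*Counting.* The family $\mathcal S$ takes $O(k^{L+1}\log n)$ bits. The values at the $O(k^{L+1})$ nodes covered by its members take $O(k^{2L+1})$ bits.

For a family $\mathcal P$ of edge sets, let $\mathcal S[\mathcal P]$ consist of the members of $\mathcal S$ that meet every set in $\mathcal P$. Let $\nu_r$ be the number of distinct families $\mathcal S[\mathcal P]$ that arise when the sets in $\mathcal P$ have size at most $r$. Then $\nu_0\le2$.

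If $S\in\mathcal S[\mathcal P]$, put $\mathcal P_e=\{X\setminus\{e\}:e\in X\in\mathcal P\}$ for $e\in S$. Every set of $\mathcal P$ contains an edge of $S$, so

$$\mathcal S[\mathcal P]=\bigcap_{e\in S}\bigl(\{S'\in\mathcal S:e\in S'\}\cup\mathcal S[\mathcal P_e]\bigr).$$

Hence $\nu_r\le1+|\mathcal S|\,\nu_{r-1}^{kL}$, which gives $\log\nu_{h-1}=O(k^{h-1})$.

Let $v$ be a node covered by no member of $\mathcal S$, and let $1\le i\le h$. No edge at $v$ lies in a member of $\mathcal S$. So $\{S:\alpha_S(v)>i\}=\mathcal S[\mathcal P]$, where $\mathcal P$ consists of the paths of $H$ from $s$ to $v$ of length at most $i$, each with its last edge removed. The values $\alpha_S(v)$ therefore take $O(k^{h-1})$ bits in all. The same holds for the values $\gamma_S(v)$.

This proves the bound. The assertion for $L=5$ follows from it and Theorem 4.1. □

## 6. Concluding remarks

For $2\le k\le n/2$, the system of Bendali et al. is asymptotically within a factor of two of the shortest natural formulation for $L=3$, and its size is bounded independently of $k$. With one more hop, the minimum size becomes $2^{\Theta(kn)}$. Since the facets of kHPP$(G)$ form a natural formulation, Theorem 4.1 also bounds their number from below.

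The lower bounds concern systems that use only the edge variables and accept every solution. They do not apply to formulations with additional variables, such as that of [6]. Nor do they apply to systems that may cut off non-minimal solutions. For a single demand with positive costs, one can impose $x(E)\le kL$, after which only $n^{O(kL)}$ points remain to be excluded.

Two cases remain open. For $L=5$, we have not determined the order of $\log\rho$ when $k$ exceeds $n^{1/11}$ but is $o(n)$. For fixed $L\ge6$ and $n$ large in terms of $k$, our bounds place $(\log\rho)/n$ between $\Omega(k)$ and $O(k^{\lfloor L/2\rfloor-1})$.
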